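# A Short Proof, with a Correction, of the Semi-Algebraic Description of Naive Bayes Models with Two Hidden Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discrete Naive Bayes model with two hidden classes consists of the mixtures of two product distributions. Auvray, Geurts and Wehenkel described it by polynomial equations and inequalities in the central moments. We give a short, self-contained proof of this description for any finite number of variables and values. Once the hidden variable is standardised, the equations become a single recurrence for its moments. The published statement needs a correction, since some degenerate distributions outside the model satisfy all of its constraints. We determine exactly where it holds, and we add one family of inequalities that makes it true for every distribution.

## 1 Introduction

A model with hidden variables is normally given by a parametrization, from which membership is hard to decide. For discrete Bayesian networks, membership can always be expressed by finitely many polynomial equations and inequalities (see [Geiger *et al.*, 2001]). The difficulty is to find them.

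For the Naive Bayes model $NB_2$ with two hidden classes, such constraints are given in Theorem 4.1 of [Auvray *et al.*, 2006]. The proof inverts the parametrization on three classes of distributions and then verifies the resulting formulas class by class. Binary variables are treated in [Zwiernik and Smith, 2011] and, for three or four variables, in [Klaere and Liebscher, 2012]. In [Allman *et al.*, 2015], the general model receives a different description, by flattening ranks and supermodularity. That proof reduces to $2\times2\times2$ tables and uses the hyperdeterminant, a computed prime decomposition and the Ahlswede–Daykin theorem.

Our proof uses no outside result. We encode the hidden variable by one number, its skewness, and attach one coefficient to each observable value. One induction then recovers the whole distribution, and one sign argument shows that the parameters are nonnegative. We never solve for the mixture parameters, so there are no formulas to substitute back. The degenerate members of the model are all handled together, by taking the endpoints of a segment.

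**As printed, the "if" half of the theorem of [Auvray *et al.*, 2006] is false.** We prove the "only if" half in full, and the "if" half for every distribution for which it is true. We also give a corrected description that has no exceptions, and show that one of the published families of inequalities is redundant.

Several ingredients are known. Moment methods for latent classes go back to [Lazarsfeld and Henry, 1968]. Recovering coefficients from three covariances is classical in factor analysis; for binary variables see also [Pearl and Tarsi, 1986]. Our lemma 3.1, which we reprove, is a rescaled form of Lemma 6.1 of [Auvray *et al.*, 2006], and the same factorisation appears in [Michałek *et al.*, 2015]. Section 3.2 is the standard argument that a nonnegative matrix of rank two has nonnegative rank two (see [Cohen and Rothblum, 1993]).

Section 2 presents the model, the constraints, the counterexamples and our parametrization. Section 3 recovers parameters from the constraints. The main theorem is stated and proved in section 4, and section 5 concludes. Two short verifications are left to the appendix.

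## 2 Naive Bayes models with two classes

Let $X$ be a finite set of random variables, and let $v(A)$ be the finite set of values of $A\in X$. We assume $|X|\ge2$, since for one variable there is no constraint and every distribution is in the model.

We take the sets $v(A)$ to be disjoint, so that a value determines its variable. Two values are *compatible* if they belong to different variables. An *assignment* is a set $S$ of pairwise compatible values, and it is *full* if $|S|=|X|$. For a distribution $p$ over $X$, we write $p(S)$ for the marginal probability of $S$, with $p(\emptyset)=1$.

The model $NB_2$ consists of the distributions of the form

$$p(S)=\sum_{t=1}^2\omega_t\prod_{i\in S}\theta_t(i), \tag{1}$$

where $(\omega_1,\omega_2)$ is a probability vector and each $\theta_t$ is a probability distribution on each $v(A)$. If equation (1) holds for full assignments, then it holds for all assignments by marginalisation.

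To prove that a distribution is in $NB_2$, it is enough to obtain equation (1) for full assignments with *nonnegative* $\omega_t$ and $\theta_t(i)$. Indeed, a term that vanishes identically can be given weight zero. In any other term, we normalise $\theta_t$ on each $v(A)$ and absorb the factors into $\omega_t$. The new weights sum to one because $p$ does.

### 2.1 Notation and constraints

The letters $a,b,c,i,j,k,l,m,n$ denote values. Define $g$ on assignments by

$$p(S)=\sum_{P\subseteq S}g(P)\prod_{i\in S\setminus P}p(i). \tag{2}$$

This system is triangular, so it has a unique solution. Writing each indicator $\mathbf 1_i$ as $(\mathbf 1_i-p(i))+p(i)$ shows that the solution is the central moment $g(S)=E\prod_{i\in S}(\mathbf 1_i-p(i))$. In particular, $g(\emptyset)=1$, $g(i)=0$ and $g(i,j)=p(i,j)-p(i)p(j)$.

Theorem 4.1 of [Auvray *et al.*, 2006] asserts that $p\in NB_2$ if and only if

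$$g(l,m)g(S)=g(S\setminus\{i\})g(i,l,m)+g(j,l)g(k,m)g(S\setminus\{j,k\}), \tag{3}$$

$$g(i,j)g(i,k)g(j,k)\ge0, \tag{4}$$

$$g(j,k)\big(g(i,j,k)+2p(i)g(j,k)\big)\ge0, \tag{5}$$

$$g(j,k)\big(p(i)^2g(j,k)+p(i)g(i,j,k)-g(i,j)g(i,k)\big)\ge0. \tag{6}$$

Each constraint is imposed whenever the values listed inside each $g$ are pairwise compatible. In equation (3), we have $i,j,k\in S$ and $j\ne k$, and $i=j$ is allowed. A term containing $g$ of a single value is zero and is omitted. For $|S|=2$ and $|S|=3$, equation (3) therefore reads

$$g(l,m)g(j,k)=g(j,l)g(k,m), \tag{7}$$

$$g(l,m)g(i,j,k)=g(j,k)g(i,l,m). \tag{8}$$

These are equations (86) and (87) of that paper.

### 2.2 Illustration

Consider the uniform distribution on the four points of $\{-1,1\}^3$ with $x_1x_2x_3=1$. Its variables are pairwise independent, so every $g(i,j)$ is zero. Hence constraints (4) to (8) hold trivially, and so does equation (3), because $|S|\le 3$.

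This distribution is not in $NB_2$. The support of a product distribution is a Cartesian product. No two of our four points differ in only one coordinate, so a Cartesian product contained in them has at most one point. Two components thus cover at most two points.

Excluding pairwise independence does not repair the statement. The following lemma, verified in the appendix, gives counterexamples with exactly one and exactly two dependent pairs. It is not used in the proof of the main theorem.

**Lemma 2.1** *For $(\alpha,\beta,\varepsilon)=(\frac12,0,\frac12)$ and for $(\alpha,\beta,\varepsilon)=(\frac12,\frac12,0)$, the distribution*

$$p(x_1,x_2,x_3)=\tfrac18(1+\alpha x_1x_2+\beta x_1x_3+\varepsilon x_1x_2x_3) \tag{9}$$

*on $\{-1,1\}^3$ satisfies constraints (3) to (6) and is not in $NB_2$.*

For three binary variables, the obstruction behind these examples is known: see Proposition 2.5 of [Zwiernik and Smith, 2011] and Lemma 2 of [Klaere and Liebscher, 2012]. We have not seen its conflict with the published theorem pointed out.

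### 2.3 A standardised hidden variable

For $\gamma\in\mathbb R$, the equation $z^2=\gamma z+1$ has roots $z_1>0>z_2$, with sum $\gamma$ and product $-1$. Let $Z$ be the random variable with values $z_1,z_2$ and mean zero. Both values have positive probability. Since $Z^2=\gamma Z+1$, the moments $\mu_r=EZ^r$ satisfy

$$\mu_0=1,\qquad\mu_1=0,\qquad\mu_r=\gamma\mu_{r-1}+\mu_{r-2}\quad(r\ge2). \tag{10}$$

Thus $\mu_2=1$ and $\mu_3=\gamma$.

Let $u$ be a real function on values, and put $u(S)=\prod_{i\in S}u(i)$. We say that $(\gamma,u)$ *generates* $p$ if, for every assignment $S$,

$$p(S)=E\prod_{i\in S}\big(p(i)+u(i)Z\big). \tag{11}$$

This is equation (1) with $\omega_t=\Pr(Z=z_t)$ and the possibly negative numbers

$$\theta_t(i)=p(i)+u(i)z_t. \tag{12}$$

Every $p\in NB_2$ is generated by a pair $(\gamma,u)$ for which all the $\theta_t(i)$ lie in $[0,1]$. To see this, take parameters for $p$ with $\omega_1,\omega_2>0$, using one component twice if necessary. Put

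$$z_1=\sqrt{\omega_2/\omega_1},\qquad z_2=-1/z_1,\qquad \gamma=z_1+z_2.$$

The plane vectors $(z_1,z_2)$ and $(\theta_1(i)-p(i),\,\theta_2(i)-p(i))$ are both orthogonal to $(\omega_1,\omega_2)$. Hence $\omega_t=\Pr(Z=z_t)$, and the second vector is a multiple $u(i)$ of the first, which is equation (12).

## 3 Recovering the parameters

Expanding the product in equation (11) gives the next lemma (see the appendix).

**Lemma 3.1** *The pair $(\gamma,u)$ generates $p$ if and only if, for every assignment $S$,*

$$g(S)=\mu_{|S|}\,u(S). \tag{13}$$

Each of the published constraints now has a simple meaning.

**Corollary 3.2** *If $(\gamma,u)$ generates $p$, then equation (3) holds, and the left-hand sides of inequalities (4), (5) and (6) are respectively*

$$u(i)^2u(j)^2u(k)^2, \tag{14}$$

$$u(j)^2u(k)^2\big(\theta_1(i)+\theta_2(i)\big), \tag{15}$$

$$u(j)^2u(k)^2\,\theta_1(i)\theta_2(i). \tag{16}$$

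Indeed, after substituting equation (13), equation (3) is the recurrence (10) multiplied by $u(l)u(m)u(S)$. The three expressions follow from the same substitution, since equation (12) gives

$$\theta_1(i)+\theta_2(i)=2p(i)+\gamma u(i),\qquad \theta_1(i)\theta_2(i)=p(i)^2+\gamma p(i)u(i)-u(i)^2.$$

We recover parameters on two sets of distributions. A *triangle* is an assignment $\{a,b,c\}$ with $g(a,b)g(a,c)g(b,c)\ne0$. Let $C_3$ be the set of distributions that have a triangle. Let $C_2$ be the set of distributions for which there are two variables $A,B$ such that

$$p(S)=p(i,j)\prod_{k\in S\setminus\{i,j\}}p(k) \tag{17}$$

for every full assignment $S$, where $i$ and $j$ are the values of $A$ and $B$ in $S$.

For the rest of this section, suppose that $p$ satisfies constraints (3), (4) and (6). We show that $p\in NB_2$ if $p$ lies in either set.

### 3.1 $p\in C_3$

Let $T=\{a,b,c\}$ be a triangle. By inequality (4), the numbers

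$$u(a)=\sqrt{\frac{g(a,b)g(a,c)}{g(b,c)}},\qquad u(b)=\frac{g(a,b)}{u(a)},\qquad u(c)=\frac{g(a,c)}{u(a)}$$

are real and nonzero. They satisfy $g(l,m)=u(l)u(m)$ for distinct $l,m\in T$. Put $\gamma=g(T)/u(T)$.

We first extend $u$ to all values. A value $i$ is compatible with at least two elements of $T$. Let $l,m$ be any two such elements and let $n$ be the third. Equations (7) and (8) give

$$g(m,n)g(i,l)=g(i,m)g(l,n), \tag{18}$$

$$g(m,n)g(i,l,m)=g(i,m)g(l,m,n). \tag{19}$$

Equation (18) says that $g(i,l)/u(l)=g(i,m)/u(m)$. This ratio is therefore the same for all elements of $T$ compatible with $i$. We call it $u(i)$, which agrees with the definition above when $i\in T$. With equation (19), we obtain

$$g(i,l)=u(i)u(l),\qquad g(i,l,m)=\gamma\,u(i)u(l)u(m) \tag{20}$$

for all distinct $l,m\in T$ compatible with $i$.

Next we prove equation (13) by induction on $r=|S|$. It is trivial for $r\le1$. For $r\ge2$, take distinct $j,k\in S$ and distinct $l,m\in T$ compatible with $j$. At least one of $l,m$ is compatible with $k$, say $m$. Equation (3) with $i=j$, equation (20) and the inductive hypothesis give

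$$u(l)u(m)\,g(S)=u(l)u(m)\,(\gamma\mu_{r-1}+\mu_{r-2})\,u(S). \tag{21}$$

Hence $g(S)=\mu_ru(S)$. By lemma 3.1, $(\gamma,u)$ generates $p$.

Finally, given a value $i$, apply inequality (6) with distinct $j,k\in T$ compatible with $i$. By expression (16), $\theta_1(i)\theta_2(i)\ge0$. If one factor were negative, the other would be nonpositive, and $p(i)=\omega_1\theta_1(i)+\omega_2\theta_2(i)$ would be negative. Both factors are thus nonnegative, and $p\in NB_2$.

### 3.2 $p\in C_2$

By equation (7), all $2\times2$ minors of the matrix $(g(i,j))_{i\in v(A),\,j\in v(B)}$ vanish, so its rank is at most one. The conditional distributions of $B$,

$$p(\,\cdot\mid i)=p(\,\cdot\,)+\frac{g(i,\cdot\,)}{p(i)}\qquad(i\in v(A),\ p(i)>0), \tag{22}$$

therefore lie on a line. Each is a convex combination of the two extreme ones, $q_1$ and $q_2$, which may coincide. Hence

$$p(i,j)=w_1(i)q_1(j)+w_2(i)q_2(j) \tag{23}$$

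with $w_t(i)\ge0$, where we take $w_t(i)=0$ if $p(i)=0$. Inserting this into equation (17) gives equation (1) with nonnegative factors, so $p\in NB_2$.

## 4 A semi-algebraic description of $NB_2$

One more family of inequalities forces a distribution into one of the two sets of section 3.

**Theorem 4.1** *For a distribution $p$ over $X$, the following are equivalent.*

*(a) $p\in NB_2$.*

*(b) $p$ satisfies constraints (3) to (6) and, for all assignments $S,S'$ and all compatible $j\in S$, $k\in S'$,*

$$g(S)^2g(S')^2\le g(j,k)^2. \tag{24}$$

*(c) $p$ satisfies constraints (3), (4) and (6), and $p\in C_2\cup C_3$.*

We first show that (a) implies (b). By section 2.3, $p$ is generated by a pair $(\gamma,u)$ with all $\theta_t(i)\in[0,1]$. Corollary 3.2 gives constraints (3) to (6). Equation (12) gives $|u(i)Z|\le1$ for every value $i$. Since $EZ^2=1$, lemma 3.1 yields

$$|g(S)|=\Big|E\prod_{i\in S}\big(u(i)Z\big)\Big|\le E|u(j)Z|\le|u(j)|. \tag{25}$$

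Likewise $|g(S')|\le|u(k)|$. As $g(j,k)=u(j)u(k)$, inequality (24) follows.

Next we show that (b) implies (c). Call a value *active* if it lies in an assignment $S$ with $g(S)\ne0$. By inequality (24), $g(j,k)\ne0$ for any two compatible active values. If three variables have active values, then $p\in C_3$. Otherwise, choose two variables $A,B$ to which all active values belong. Let $S$ be a full assignment, with values $i,j$ for $A,B$. Only the subsets $P\subseteq\{i,j\}$ contribute to equation (2), which becomes equation (17). Hence $p\in C_2$.

That (c) implies (a) was shown in sections 3.1 and 3.2. ■

Statement (b) is a single finite system of polynomial equations and weak inequalities, valid on the whole probability simplex. Statement (c) gives the exact scope of the published theorem. On $C_2\cup C_3$ it is true as printed, even without inequality (5). Outside $C_2\cup C_3$, no distribution belongs to $NB_2$.

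The set $C_2\cup C_3$ also covers every case that the sufficiency proof of [Auvray *et al.*, 2006] actually treats. Its section 4.1 assumes mutual independence, and its section 4.2 relies on its equation (65). Either condition places $p$ in $C_2$. Its section 4.3 assumes a triangle, in equations (96) to (98). The examples of section 2.2 show that constraints (3) to (6) do not guarantee one of these cases.

## 5 Conclusion

With a standardised hidden variable, each published constraint has one role. Equation (3) is the recurrence for the moments of that variable. Inequality (4) makes the coefficients real, and inequality (6) makes the conditional probabilities nonnegative. This gives a short proof of the description of $NB_2$, and inequality (24) supplies what was missing when covariances vanish.

A hidden variable with $s$ values has moments obeying a recurrence of order $s$. However, one coefficient per observable value no longer suffices when $s>2$, so the argument does not extend directly to more classes.

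## 6 Appendix

**Proof of lemma 3.1.** We have

$$E\prod_{i\in S}\big(p(i)+u(i)Z\big)=\sum_{P\subseteq S}\mu_{|P|}\,u(P)\prod_{i\in S\setminus P}p(i). \tag{26}$$

Thus $(\gamma,u)$ generates $p$ if and only if $P\mapsto\mu_{|P|}u(P)$ solves the system (2), whose only solution is $g$. ■

**Proof of lemma 2.1.** Every value has probability $\frac12$, and

$$g(x_1,x_2)=\tfrac{\alpha}{4}x_1x_2,\quad g(x_1,x_3)=\tfrac{\beta}{4}x_1x_3,\quad g(x_2,x_3)=0,\quad g(x_1,x_2,x_3)=\tfrac{\varepsilon}{8}x_1x_2x_3. \tag{27}$$

With three variables, equation (3) consists of equations (7) and (8). Changing the sign of the value denoted by any one letter negates both sides, so we may assume that every value is $+1$. Only three values then remain. In equation (7) this forces $j=m$ or $k=l$, and in equation (8) it forces $\{j,k\}=\{l,m\}$. In each case the two sides coincide.

The left-hand side of inequality (4) is zero. Those of inequalities (5) and (6) are

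$$g(j,k)\big(g(j,k)+g(i,j,k)\big)\qquad\text{and}\qquad\tfrac14\,g(j,k)\big(g(j,k)+2g(i,j,k)\big).$$

Both are nonnegative, because either $g(j,k)=0$ or $|g(j,k)|=\frac18\ge2|g(i,j,k)|$.

In both examples the values of the second and third variables are active, while $g(x_2,x_3)=0$. Inequality (24) fails, so $p\notin NB_2$ by theorem 4.1. ■
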